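# Prewhitening in High Dimensions: Sharp Bounds for the Sample Correlation Matrix of Independent Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prewhitening, the first step of most algorithms for independent component analysis (ICA), is accurate exactly when the sample correlation matrix $\mathbf R$ of the hidden sources is close to the identity in operator norm. We determine this distance, in mean square and up to universal constants, for $m$ independent sources and $n\ge m$ i.i.d. observations. The sources may have different laws and need not have any moments. The answer is a sum of two explicit terms, one for the worst source and one for the worst observation. It follows that uniformly bounded standardized third moments give the Gaussian rate $\sqrt{m/n}$ for all $m\le n$. For sources with a common law and tails of order $x^{-\alpha}$, $\alpha\ne2$, prewhitening is consistent if and only if $m=o(n^\beta)$, where $\beta=1/2$ for $\alpha<2$, $\beta=(\alpha-1)/2$ for $2<\alpha<3$, and $\beta=1$ for $\alpha\ge3$. Finally, for a common nondegenerate law and $m/n\to\gamma_0\in(0,1)$, both extreme eigenvalues of $\mathbf R$ converge in probability to the Marchenko–Pastur edges if and only if $x^3P(|S|>x)\to0$.**

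***Index Terms*—Bai–Yin law, heavy tails, independent component analysis, nonbacktracking walks, prewhitening, sample correlation matrix, self-normalization.**

## I. Introduction

Independent component analysis starts from $n$ independent and identically distributed (i.i.d.) observations of

$$\mathbf X=\mathrm A\mathbf S,\tag{1}$$

where A is an unknown nonsingular $m\times m$ matrix and the sources $S_1,\dots,S_m$ are independent. Most algorithms first multiply the data by the inverse square root of their sample covariance matrix, and then search only over rotations [1]. The error made in the first step cannot be repaired in the second [2].

The usual justification of this step is that the sample covariance converges. Chen and Bickel [3] found that prewhitening can work even when it diverges. Their explanation was that the sample *correlation* matrix $\mathbf R$ of independent sources tends to the identity whatever their laws. That result is for fixed $m$ and gives no rate. Anderson *et al.* [4] later gave finite-sample guarantees for orthogonalization by the sample covariance under moments of order greater than one. Pitman's formula for the variance of a correlation coefficient [5] shows that $n\gg m^2$ observations always suffice, whereas Gaussian data need only $n\gg m$. The question is how many observations prewhitening really needs, and which feature of the sources decides this.

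Random matrix theory answers part of the question for sources with a common law and $m/n\to\gamma_0$. Under a finite fourth moment, the extreme eigenvalues of the sample covariance matrix converge to $(1\pm\sqrt{\gamma_0})^2$ [6], and without it the largest one is almost surely unbounded [7]. Jiang [8] and Xiao and Zhou [9] transferred these limits to $\mathbf R$ under the same assumption. Heiny and Mikosch [10] obtained them for symmetric laws under a condition on moments of the self-normalized observations. Heiny and Yao [11] described the bulk spectrum for infinite variance. Li *et al.* [12] showed, for regularly varying tails, that $x^3P(|S|>x)\to0$ is the condition for the usual central limit theorem for linear spectral statistics. To our knowledge, no sharp bound on $\|\mathbf R-\mathrm I\|$ has been available for general source laws.

This paper gives such a bound. Theorem 1 determines $E\|\mathbf R-\mathrm I\|^2$ up to universal constants for all $2\le m\le n$, with no assumption of moments, symmetry, or equal laws. It is an analog for correlation matrices of Seginer's theorem [13], by which the expected norm of a matrix with centered i.i.d. entries is comparable to the expected length of its longest row or column. It shows that the number of moments needed for prewhitening with $n$ proportional to $m$ is three, one fewer than for covariance estimation.

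Section II relates prewhitening to $\mathbf R$ and states the main theorem. Section III derives rates and dimension thresholds. Section IV gives a necessary and sufficient condition for convergence of the extreme eigenvalues. Section V concludes, and the Appendix proves Theorem 1.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero, and $\Pi=\mathrm I-\mathbf 1\mathbf 1^T/n$. We put $\gamma=m/n$. Positive constants $c,C$ may change from line to line, and are universal unless they depend on a stated assumption on the sources.

## II. Accuracy of Prewhitening

### A. Review of the Acting Parameter Space

Let $S_{it}$ be the value of source $i$ in observation $t$, and let $\bar S_i$ be its sample mean. Define

$$y_{it}=\frac{S_{it}-\bar S_i}{\big(\sum_{t'}(S_{it'}-\bar S_i)^2\big)^{1/2}},\qquad \mathbf Y=(y_{it}),\qquad \mathbf R=(r_{ij})=\mathbf Y\mathbf Y^T .$$

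If a source is constant in the sample, we take its row of $\mathbf Y$ to be an independent uniform unit vector orthogonal to $\mathbf 1$. The rows $y_1,\dots,y_m$ then have the following property.

**(E)** They are independent unit vectors in $\mathbb R^n$, and the coordinates of each are exchangeable and sum to zero.

Under (E), $Ey_jy_j^T=\Pi/(n-1)$. This gives Pitman's formula

$$E[r_{ij}^2\mid y_i]=\frac1{n-1},\qquad i\ne j.\tag{2}$$

In particular, $E\|\mathbf R-\mathrm I\|^2\ge(m-1)/(n-1)\ge\gamma/2$ for $m\ge2$.

Let $\hat\Sigma$ be the sample covariance matrix of $\mathbf X$, and let $\Gamma=\mathrm{diag}(\hat\sigma_i)$ contain the sample standard deviations of the sources. A prewhitened algorithm returns $\mathrm O\hat\Sigma^{-1/2}$ for some orthogonal O. Up to row scaling, these matrices form the acting parameter space of [3]. The following elementary facts show that $\mathbf R$ determines the best accuracy available in this space.

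*Proposition:* Suppose that $\hat\Sigma$ is nonsingular.

i) We have $\min_{\mathrm O}\|\mathrm O\hat\Sigma^{-1/2}\mathrm A\Gamma-\mathrm I\|=\|\mathbf R^{-1/2}-\mathrm I\|$.

ii) If $\eta=\|\mathbf R-\mathrm I\|<1$, there are an orthogonal O and a diagonal D such that every row of $\mathrm{DO}\hat\Sigma^{-1/2}\mathrm A-\mathrm I$ has norm at most $\eta/(1-\eta)$.

*Proof:* The matrix $\mathrm B=\hat\Sigma^{-1/2}\mathrm A\Gamma$ satisfies $\mathrm B^T\mathrm B=\mathbf R^{-1}$. Hence OB has the singular values of $\mathbf R^{-1/2}$, which gives the lower bound in i). The polar decomposition of B gives equality.

For ii), order the sources by decreasing $\hat\sigma_i$ and regress each on its predecessors. The residuals are uncorrelated in the sample, so the map from $\mathbf X$ to the residuals has the form $\mathrm{DO}\hat\Sigma^{-1/2}$. Each vector of standardized regression coefficients has norm at most $\eta/(1-\eta)$. The unstandardized coefficients are obtained by multiplying by ratios $\hat\sigma_i/\hat\sigma_j\le1$. ∎

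Accordingly, we call prewhitening *consistent* if $\|\mathbf R-\mathrm I\|\to_P0$.

### B. A Distribution-Free Bound

The number $y_{it}^2y_{jt}^2$ is the squared contribution of observation $t$ to the correlation between sources $i$ and $j$. We can total these contributions by source or by observation:

$$\rho^2=\max_{i}\sum_{j\ne i}\sum_{t}y_{it}^2y_{jt}^2,\qquad \zeta^2=\max_t\sum_{i}\sum_{j\ne i}y_{it}^2y_{jt}^2 .\tag{3}$$

*Theorem 1:* There are universal constants $c,C>0$ such that, for all $2\le m\le n$ and all $\mathbf Y$ satisfying (E),

$$c\,(E\rho^2+E\zeta^2)\le E\|\mathbf R-\mathrm I\|^2\le C\,(E\rho^2+E\zeta^2).\tag{4}$$

In particular, (4) holds in model (1) for arbitrary source laws.

Since only (E) is used, the theorem also covers Spearman's correlation matrix of independent variables. It also covers the permutation distribution of $\mathbf R$ for any fixed data set with no constant variable.

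Neither $\rho$ nor $\zeta$ involves a term $y_{it}^4$. An extreme value of one source is therefore harmless by itself. It matters only if other sources are large in the same observation.

*Outline of the Proof:* We first attach independent random signs to the entries of $\mathbf Y$, which changes the mean square norm by a bounded factor. The lower bound is then immediate. For the upper bound, we write $\mathbf R-\mathrm I$ as a sum over observations. Its norm is bounded by a variance term and a sum over nonbacktracking walks. A second use of the same bound controls the variance term. Exchangeability makes the walks easy to sum without losing a logarithmic factor. The complete proof is in the Appendix.

We record an inequality for later use. Let $y^t$ be the $t$th column of $\mathbf Y$ and put $q_t=\|y^t\|^2$. Let $i(t)$ be the first index at which $|y_{it}|$ is largest, and let $x^t=(x_{it})$ be $y^t$ with that entry set to zero. Since $\sum_iy_{it}^4\le q_t\max_iy_{it}^2$ and $|y_{it}|\le1$,

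$$q_t\|x^t\|^2\le q_t^2-\sum_iy_{it}^4\le\zeta^2,\qquad q_t\le1+\|x^t\|^2\le1+\zeta.\tag{5}$$

## III. Convergence Rates and Dimension Thresholds

### A. Rates Under Moment Conditions

*Theorem 2:* Let $2\le m\le n$.

i) For $p\in[1,2]$, put $\kappa_p=\max_iE|y_{i1}|^{2p}$. Then
$$E\|\mathbf R-\mathrm I\|^2\le C\Big[\frac mn+(m^2n\kappa_p^2)^{1/p}\Big].$$

ii) Suppose that $ES_i=0$, $ES_i^2=1$, and $E|S_i|^\alpha\le M$ for all $i$, where $2<\alpha\le4$. Then
$$E\|\mathbf R-\mathrm I\|^2\le C(\alpha,M)\Big[\frac mn+(m^2n^{1-\alpha})^{2/\alpha}\Big].$$

iii) If the assumptions of ii) hold with $\alpha=3$, then
$$\frac m{2n}\le E\|\mathbf R-\mathrm I\|^2\le C(M)\,\frac mn .$$

*Proof:* We use the von Bahr–Esseen inequality [14]: for martingale differences $D_l$ and $1\le p\le2$, $E|\sum D_l|^p\le2\sum E|D_l|^p$.

Put $\xi_{it}=y_{it}^2-1/n$. The rows $\xi_i$ are independent. Each is exchangeable with sum zero, and $E|\xi_{it}|^p\le2\kappa_p$. We have

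$$\sum_{j\ne i}\sum_ty_{it}^2y_{jt}^2=\frac{m-1}n+\sum_{j\ne i}\langle\xi_i,\xi_j\rangle .$$

Given $\xi_i$, the terms of the last sum are independent and centered. With independent random signs $\varepsilon_t$, Lemma 2 of the Appendix gives

$$E|\langle\xi_i,\xi_j\rangle|^p\le4^pE\Big|\sum_t\varepsilon_t\xi_{it}\xi_{jt}\Big|^p\le Cn\kappa_p^2 .$$

Summing over $j$ and then over $i$ yields $E(\rho^2-\gamma)_+^p\le Cm^2n\kappa_p^2$.

Next, let $U_t=2\sum_i\xi_{it}\sum_{j<i}\xi_{jt}$. Two applications of the von Bahr–Esseen inequality give $E|U_t|^p\le Cm^2\kappa_p^2$. Expanding $U_t$ and using (5),

$$\sum_i\sum_{j\ne i}y_{it}^2y_{jt}^2\le U_t+2\gamma q_t\le U_t+2\gamma(1+\zeta).$$

Thus $\zeta^2\le2\max_t|U_t|+8\gamma$. Part i) now follows from Theorem 1.

For ii), the Paley–Zygmund inequality gives $P(|S_{i1}-S_{i2}|\ge1)\ge c(\alpha,M)$. Also,

$$\sum_t(S_{it}-\bar S_i)^2\ge\tfrac12\sum_{l\le n/2}(S_{i,2l}-S_{i,2l-1})^2 .$$

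By a binomial tail bound, outside an event of probability $e^{-cn}$,

$$|y_{i1}|\le|S_{i1}-\bar S_i|/\sqrt{cn}.\tag{6}$$

Since $|y_{i1}|\le1$ always, $\kappa_{\alpha/2}\le Cn^{-\alpha/2}$, and i) gives ii). For $\alpha=3$, the second term in ii) is $\gamma^{4/3}\le\gamma$. Together with (2), this proves iii). ∎

For tails of order $x^{-\alpha}$ with $3<\alpha<4$ and $m$ proportional to $n$, the norm of the sample covariance matrix of the sources diverges. Part iii) shows that prewhitening by this divergent matrix still has the Gaussian order of accuracy.

### B. Thresholds for Power-Law Sources

In this subsection and the next section, the sources have the common nondegenerate law of a variable $S$, and $m=m(n)$. Call a sequence $a_n>0$ *admissible* if $P(\sum_{t\le n}S_{1t}^2\le a_n^2)\ge1/2$. By Markov's inequality, a sufficient condition is

$$nE\min(S^2,a_n^2)\le a_n^2/2.\tag{7}$$

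*Lemma 1:* For each $\delta\in(0,1/2)$ there is $K\ge1$ with the following property. If $a_n$ is admissible and

$$\limsup_n\, m\sqrt n\,P(|S|>Ka_n)>0,$$

then $\limsup_nP(\lambda_{\min}(\mathbf R)\le2\delta)>0$.

*Proof:* Say that row $i$ has a spike at $t$ if $y_{it}^2\ge1-\delta$. A row has at most one spike. The events

$$\Big\{|S_{it}|>Ka_n,\ \sum_{t'\ne t}S_{it'}^2\le a_n^2\Big\},\qquad 1\le t\le n,$$

are disjoint. On the $t$th event, $|y_{it}|\ge(K(1-1/n)-1)/(K+1)$, so there is a spike when $K$ and $n$ are large. Each row thus has a spike with probability at least $\frac n2P(|S|>Ka_n)$.

Along a subsequence, at least $c\sqrt n$ rows have spikes with probability tending to one. The positions of the spikes are independent and uniform. By the birthday problem, two of them coincide with probability bounded away from zero. For such a pair, $|r_{ij}|\ge1-2\delta$, and hence $\lambda_{\min}(\mathbf R)\le2\delta$. ∎

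*Theorem 3:* Suppose that $c_1x^{-\alpha}\le P(|S|>x)\le c_2x^{-\alpha}$ for all large $x$, where $c_1,c_2,\alpha>0$ and $\alpha\ne2$. Let $2\le m\le n$ and $n\to\infty$. Then $\|\mathbf R-\mathrm I\|\to_P0$ if and only if

$$m=\begin{cases}o(n^{1/2}),&\alpha<2,\\ o(n^{(\alpha-1)/2}),&2<\alpha\le3,\\ o(n),&\alpha>3.\end{cases}$$

*Proof:* For sufficiency when $\alpha<2$, use Theorem 2 i) with $\kappa_1=1/n$. When $\alpha>3$, use Theorem 2 iii). When $2<\alpha\le3$, standardize $S$. Inequality (6) holds because a moment of order above two is finite, and so

$$\kappa_2\le CE\min(1,S^4/n^2)+CE\bar S_1^2/n+e^{-cn}\le Cn^{-\alpha/2}.$$

Now use Theorem 2 i) with $p=2$.

For necessity when $\alpha\le3$, apply Lemma 1. By (7), we may take $a_n=Cn^{1/\alpha}$ for $\alpha<2$ and $a_n=C\sqrt n$ for $\alpha>2$.

For $\alpha>3$, note that by (2) the variables $r_{ij}^2$, $i<j$, are uncorrelated. Since $r_{ij}^2\le1$, their sum has variance at most its mean, which is $m(m-1)/(2n-2)$. If $m/n\ge c$ along a subsequence, Chebyshev's inequality gives $\|\mathbf R-\mathrm I\|^2\ge\|\mathbf R-\mathrm I\|_F^2/m\ge c/2$ with probability tending to one. ∎

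## IV. Extreme Eigenvalues

When $m$ is proportional to $n$, prewhitening is not consistent, but the whitened mixing matrix may still be well conditioned. The next theorem says exactly when this happens.

*Theorem 4:* Let the sources have a common nondegenerate law, and let $m/n\to\gamma_0\in(0,1)$. The following are equivalent.

i) $x^3P(|S|>x)\to0$ as $x\to\infty$.

ii) $\lambda_{\max}(\mathbf R)\to_P(1+\sqrt{\gamma_0})^2$ and $\lambda_{\min}(\mathbf R)\to_P(1-\sqrt{\gamma_0})^2$.

iii) $P(\lambda_{\min}(\mathbf R)\ge c)\to1$ for some $c>0$.

We use the spectrum universality theorem of Brailovskaya and van Handel [15], which reads as follows. Let $M=M_0+\sum_lM_l$ be a symmetric $d\times d$ matrix. Here $M_0$ is deterministic, and the $M_l$ are independent, symmetric, and centered, with $\|M_l\|\le b$. Put

$$\sigma^2=\|E(M-M_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}E\langle v,(M-M_0)w\rangle^2 .$$

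Let $M_G$ be a Gaussian matrix whose entries have the same means and covariances as those of $M$. For $s>0$, with probability at least $1-de^{-s}$, the Hausdorff distance between the spectra of $M$ and $M_G$ is at most

$$C\big(\sigma_*s^{1/2}+b^{1/3}\sigma^{2/3}s^{2/3}+bs\big).\tag{8}$$

*Proof of Theorem 4:* Clearly ii) implies iii).

Assume iii). By Lemma 1, there is $K\ge1$ such that $P(|S|>Ka_n)=o(n^{-3/2})$ for every admissible sequence. Let $U(x)=E\min(S^2,x^2)$. For large $n$, let $a_n$ be the least positive solution of $2nU(a)=a^2$. This sequence is admissible by (7) and increases to infinity. For large $n$,

$$U(Ka_{2n})-U(Ka_n)\le K^2a_{2n}^2P(|S|>Ka_n)\le n^{-1/2}U(Ka_{2n}).$$

Iterating over $n=2^j$ shows that $U$ is bounded, so $ES^2<\infty$. Then $a_n=(2nES^2)^{1/2}$ is admissible as well, and i) follows by monotonicity of the tail.

Now assume i), and standardize $S$. We separate small and large entries, as is usual for heavy-tailed matrices [16].

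*Step 1: Isolating the large entries.* Put $\tau=n^{9/20}$. Choose $\epsilon_n\to0$ so slowly that $\epsilon_n\sqrt n\ge\tau$ and $n^{3/2}P(|S|>\epsilon_n\sqrt n)\to0$. Define

$$J_{it}=n^{-1/2}S_{it}\,1\{|S_{it}|>\epsilon_n\sqrt n\}.$$

Form a matrix $\Xi$ from $(S_{it})$ by replacing each entry of modulus above $\tau$ with an independent draw from the law of $S$ given $|S|\le\tau$. The entries of $\Xi$ are i.i.d., their variance tends to one, and $\Xi$ is independent of $J$.

Union bounds and Markov's inequality show that the following hold with probability tending to one.

- No row or column of $(S_{it})$ has three entries of modulus above $\tau$. The failure probability is $O(n^4\tau^{-9})=O(n^{-1/20})$.
- The nonzero entries of $J$ lie in distinct rows and distinct columns.
- There are at most $\sqrt n$ nonzero entries of $J$.

On this event, $\|(S_{it})/\sqrt n-\Xi/\sqrt n-J\|\le4\epsilon_n$.

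Let $b_i$ be the nonzero entry in row $i$ of $J$, with $b_i=0$ if there is none. By Bernstein's inequality, the squared row norms of $\Xi\Pi/\sqrt n$ tend to one uniformly. The entries of this matrix are at most $2n^{-1/20}$ in modulus. Hence row $i$ of $(S_{it})\Pi/\sqrt n$ has squared norm $(1+b_i^2)(1+o_P(1))$, uniformly in $i$. With $D=\mathrm{diag}((1+b_i^2)^{-1/2})$, it is therefore enough to find the limits of the extreme singular values of

$$F=D(\Xi/\sqrt n+J)\Pi .$$

*Step 2: Gaussian replacement.* Condition on $J$. We may center the entries of $\Xi$, since $\mathbf 1^T\Pi=0$. Apply (8) to

$$M=\begin{pmatrix}\mathrm I&F\\F^T&0\end{pmatrix},$$

with one summand for each entry of $\Xi$. Here $b=O(n^{-1/20})$, $\sigma=O(1)$, and $\sigma_*=O(n^{-1/2})$, so (8) tends to zero for $s=2\log n$.

The positive eigenvalues of $M$ are the numbers $(1+\sqrt{1+4s_i^2})/2\ge1$, where $s_1,\dots,s_m$ are the singular values of $F$. We may therefore replace $\Xi$ by a standard Gaussian matrix $G$, changing the extreme singular values by $o_P(1)$.

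*Step 3: Removing the large entries.* Identify the range of $\Pi$ with $\mathbb R^{n-1}$. Consider the vectors $\Pi e_t$, where $t$ runs over the columns occupied by $J$. Their Gram matrix differs from the identity by at most $n^{-1/2}$ in norm, so they form an orthonormal frame up to $o(1)$ in operator norm.

The law of $G\Pi$ is rotation invariant. Without changing the law of the singular values, we may thus take this frame to be uniformly distributed and independent of $G$. A uniform frame of $o(n)$ vectors is the polar factor of a Gaussian matrix $G'$, and it is within $o_P(1)$ of $G'/\sqrt n$ in operator norm. These errors are multiplied by $|b_i|/\sqrt{1+b_i^2}\le1$.

Up to $o_P(1)$ in operator norm, $F$ has now become the matrix with rows

$$\frac{g_i+b_ig_i'}{\sqrt{n(1+b_i^2)}},$$

where the $g_i$ and $g_i'$ are independent standard Gaussian vectors in $\mathbb R^{n-1}$. This is a standard $m\times(n-1)$ Gaussian matrix divided by $\sqrt n$. Its extreme singular values tend to $1\pm\sqrt{\gamma_0}$ [6], which proves ii). ∎

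## V. Conclusion

For independent sources and $n\ge m$ i.i.d. observations, the mean square distance of $\mathbf R$ from the identity is determined, up to universal constants, by the two quantities in (3). Bounded standardized third moments make prewhitening accurate with a sample size linear in the number of sources. For identically distributed power-law sources, the required sample size grows from order $m$ to order $m^2$ as the tail index falls from three to two, and it grows no further for heavier tails. For a common law in the proportional regime, the weak third moment condition of Theorem 4 is necessary and sufficient for the Gaussian limits of the two extreme eigenvalues.

The lower bounds apply to every algorithm that prewhitens with the sample covariance matrix. The upper bounds show that an accurate rotation exists. Whether a given contrast function finds that rotation is a separate question, which we have not addressed.

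## Appendix

We prove Theorem 1. The symbol $\circ$ denotes the entrywise product, and $\varepsilon$ denotes an array of independent uniform signs, independent of everything else.

*Lemma 2:* Let $y$ be a bounded exchangeable random vector in $\mathbb R^n$ with sum zero, and let $f$ be even and convex. Then

$$Ef(y)\le Ef(4\,\varepsilon\circ y),\qquad Ef(\Pi(\varepsilon\circ y))\le Ef(5y).$$

*Proof:* Let $\pi$ be a uniformly random involution of $\{1,\dots,n\}$ with at most one fixed point, and put $y_\pi=(y_{\pi(t)})_t$. The average of $y-y_\pi$ over $\pi$ is $y$ for odd $n$ and $ny/(n-1)$ for even $n$. Hence $Ef(y)\le Ef(y-y_\pi)$.

Fix $\pi$, and let $T$ contain one index from each of its pairs. Then

$$y-y_\pi=(y-y_\pi)1_T+(y-y_\pi)1_{\pi(T)} .$$

By convexity, it suffices to bound $Ef(2u)$ for $u=(y-y_\pi)1_T$, since the other half has the same form. Swapping entries within pairs shows that $u$ has the law of $\varepsilon\circ u$. Convexity, exchangeability, and Jensen's inequality give

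$$Ef(2\varepsilon\circ u)\le Ef(4\varepsilon\circ y1_T)\le Ef(4\varepsilon\circ y).$$

For the second inequality, fix $\varepsilon$ and let $T=\{t:\varepsilon_t=1\}$. The claim is trivial if $T$ or $T^c$ is empty. Otherwise, put $s=\sum_{t\in T}y_t$ and

$$v=E[y\mid y1_T]=y1_T-\frac{s}{|T^c|}1_{T^c},\qquad w=E[y\mid s]=\frac s{|T|}1_T-\frac s{|T^c|}1_{T^c}.$$

Direct computation gives $\Pi(\varepsilon\circ y)=2v-2(|T|/n)w-y$. The absolute values of the coefficients sum to at most five, so convexity and Jensen's inequality finish the proof. ∎

The next lemma is a finite-length version of the Ihara–Bass argument. This argument was used to bound norms of sparse random matrices in [17], and with matrix coefficients in [18].

*Lemma 3:* Let $Z_1,\dots,Z_n$ be symmetric matrices, let $k\ge1$, and put $V=\|\sum_tZ_t^2\|^{1/2}$. Let $N_t$ be the sum of $Z_{t_1}\cdots Z_{t_k}$ over all sequences with $t_k=t$ and $t_l\ne t_{l+1}$ for $l<k$. Put

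$$\Phi=\Big\|\sum_tN_t\Big\|_F^2+\sum_t\|N_t\|_F^2 .$$

Then $\|\sum_tZ_t\|\le3V+(2\Phi)^{1/(2k)}$.

*Proof:* Note that $\|Z_t\|\le V$. For real $\lambda$ with $|\lambda|>z:=\max\{2V,(2\Phi)^{1/(2k)}\}$, define

$$M(\lambda)=\mathrm I-\sum_tZ_t(\lambda+Z_t)^{-1}.$$

Suppose that $M(\lambda)v=0$ for a unit vector $v$, and put $v_t=Z_t(\lambda+Z_t)^{-1}v$. Then $\sum_tv_t=v$ and

$$\lambda v_t=Z_t(v-v_t)=Z_t\sum_{t'\ne t}v_{t'},\qquad\sum_t\|v_t\|^2\le\frac{V^2}{(|\lambda|-V)^2}\le1 .$$

Iterating the first identity gives $\lambda^kv=\sum_tN_t(v-v_t)$. By the Cauchy–Schwarz inequality, $|\lambda|^k\le(2\Phi)^{1/2}$, a contradiction.

Thus $M(\lambda)$ is nonsingular for $|\lambda|>z$. It tends to I as $|\lambda|\to\infty$, so it is positive definite there. Therefore

$$\frac1\lambda\sum_tZ_t=\mathrm I-M(\lambda)+\frac1\lambda\sum_tZ_t^2(\lambda+Z_t)^{-1}\preceq\Big(1+\frac{V^2}{|\lambda|(|\lambda|-V)}\Big)\mathrm I .$$

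Using both signs of $\lambda$ and letting $|\lambda|\downarrow z$ gives $\|\sum_tZ_t\|\le z+V$. ∎

Let $\tilde{\mathbf Y}=\varepsilon\circ\mathbf Y$. Write $\tilde y^t$ for its columns and $\tilde x^t$ for the correspondingly signed vectors $x^t$. We apply Lemma 3 to the two families

$$Z_t=\mathrm{off}\big(\tilde y^t(\tilde y^t)^T\big),\qquad Z_t'=q_t\,\mathrm{off}\big(\tilde x^t(\tilde x^t)^T\big).$$

Denote the associated quantities by $V,\Phi$ and $V',\Phi'$. The variables $\rho$, $\zeta$, $q_t$, and $i(t)$ do not depend on the signs.

*Lemma 4:* Let $k=\lceil\log m\rceil$ and $\theta=\max(\sqrt\gamma,\zeta)$. There are universal constants $m_0\ge3$ and $C_0\ge1$ such that, for $m_0\le m\le n$,

$$E[\theta^{2-2k}\Phi]\le C_0^k\gamma,\qquad E[\theta^{2-4k}\Phi']\le C_0^k\gamma .$$

*Proof:* *Expansion into walks.* Expand $\|\sum_tN_t\|_F^2$ as a sum over pairs of paths $(i_0,t_1,i_1,\dots,t_k,i_k)$ with the same end rows $i_0$ and $i_k$. Within each path, consecutive rows differ and consecutive columns differ. Joining the two paths gives a closed walk of $4k$ steps in the complete bipartite graph on rows and columns. The walk makes $2k$ passes $(i,t,j)$ through columns, each with $i\ne j$.

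Averaging over the signs removes every walk that uses some edge an odd number of times. The remaining terms are nonnegative, and $\sum_t\|N_t\|_F^2$ contributes a subset of them. Thus $E_\varepsilon\Phi\le2\sum W$, where the sum is over the remaining walks and $W$ is the product of $|y_{it}y_{jt}|$ over the passes. Likewise, $E_\varepsilon\Phi'\le2\sum W'$, where $W'$ is the product of $q_t|x_{it}x_{jt}|$.

Fix one such walk. Let its graph have $v$ rows, $u$ columns, and $\ell\le2k$ edges, and put $g=\ell-u-v+1\ge0$. Write $i\sim t$ for adjacency in this graph. Let column $t$ have degree $d_t\ge2$ and be passed $p_t$ times. The multiplicities $\mu_{it}$ of its edges satisfy

$$2\le\mu_{it}\le p_t,\qquad\sum_{i\sim t}\mu_{it}=2p_t .$$

In particular, $p_t\ge d_t$. Also, $\sum_td_t=\ell$ and $\sum_tp_t=2k$.

By exchangeability, the mean of a product of $d$ distinct squared coordinates of one row is at most $1/(n(n-1)\cdots(n-d+1))\le(3/n)^d$. Hence, for any set $\mathcal F$ of distinct edges,

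$$E\prod_{(i,t)\in\mathcal F}y_{it}^2\le(3/n)^{|\mathcal F|}.\tag{9}$$

We claim that

$$E[\theta^{2-2k}W]\le C^k\gamma^{1+u-\ell}n^{-\ell},\qquad E[\theta^{2-4k}W']\le C^k\gamma^{1+u-\ell}n^{-\ell}.\tag{10}$$

*The weight $W$.* At column $t$, let $a\ge b$ be the two largest values of $|y_{it}|$ among the neighbors $i\sim t$. Then $a\le1$ and $ab\le\theta$. Put $s_t=(p_t-2d_t+2)_+$.

In the product $\prod_{i\sim t}|y_{it}|^{\mu_{it}-2}$, the total exponent is $2(p_t-d_t)\ge2s_t$. The exponent of the largest entry is at most $p_t-2$, so the other entries have total exponent at least $s_t$. The product is therefore at most $(ab)^{s_t}\le\theta^{s_t}$. With $s=\sum_ts_t$, we obtain

$$W\le\theta^s\prod_{i\sim t}y_{it}^2,\qquad 2k-2\ell+2u\le s\le2k-2,$$

where the product is over all edges of the graph. Since $\theta\ge\sqrt\gamma$ and $\gamma\le1$, these bounds on $s$ give $\theta^{2-2k+s}\le\gamma^{1+u-\ell}$. The first claim in (10) follows from (9).

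*The weight $W'$.* By (5), the factor contributed by column $t$ is

$$\prod_{i\sim t}(q_tx_{it}^2)^{\mu_{it}/2}\le\theta^{2(p_t-d_t)}q_t^{d_t}\prod_{i\sim t}y_{it}^2 .$$

This factor vanishes unless $i(t)\not\sim t$. In that case, $q_t\le(d_t+1)\sum_{j\not\sim t}y_{jt}^2$. We use this bound for one factor of $q_t$, and $q_t\le2\max(1,\theta)$ from (5) for the other $d_t-1$. This gives

$$\theta^{2-4k}W'\le4^\ell\,\theta^{2-2\ell}\max(1,\theta)^{\ell-u}\prod_t\Big(\prod_{i\sim t}y_{it}^2\sum_{j\not\sim t}y_{jt}^2\Big).$$

The function $\theta^{2-2\ell}\max(1,\theta)^{\ell-u}$ is nonincreasing in $\theta$, so it is at most $\gamma^{1-\ell}$. The last product expands into at most $m^u$ terms, each involving $\ell+u$ distinct edges. By (9), its mean is at most $m^u(3/n)^{\ell+u}$. This proves the second claim in (10).

*Counting.* Say that two walks have the same shape if they differ by a relabeling of rows and of columns. A shape contains at most $m^vn^u$ walks. By (10), its total contribution to either expectation is at most

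$$C^km^vn^u\gamma^{1+u-\ell}n^{-\ell}=C^k\gamma\,m^{1-g}.$$

All vertices except possibly $i_0$ and $i_k$ have degree at least two, and the sum of $\deg-2$ over all vertices is $2g-2$. Hence every degree is at most $2g+2$.

Number the vertices in order of first appearance. Each step of the walk is of one of three types.

- It reaches a new vertex, and there is no choice.
- It takes a new edge to an old vertex. There are exactly $g$ such steps, each with at most $3k$ choices.
- It takes an old edge, with at most $2g+2$ choices.

There are thus at most $3^{4k}(3k)^g(2g+2)^{4k}$ shapes with a given $g$. Since $x\le16e^{x/16}$, we have $(2g+2)^{4k}\le16^{4k}e^{k(g+1)/2}$. Using $m\le e^k$, both expectations are at most

$$C^k\gamma\sum_{g\ge0}\big(3ke^{k/2}/m\big)^g .$$

The ratio of this series is at most $1/2$ once $m$ exceeds a universal constant. ∎

*Proof of Theorem 1:* Put $h(\mathbf Y)=\mathrm{off}(\mathbf Y\mathbf Y^T)$, so that $h(\mathbf Y)=\mathbf R-\mathrm I$ and $h(\tilde{\mathbf Y})=\sum_tZ_t$.

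*Step 1: Random signs.* With the other rows fixed, $\|h(\mathbf Y)\|^2$ is convex in each row. It is also even, because changing the sign of a row conjugates $h$ by a diagonal sign matrix. Applying Lemma 2 to one row at a time gives

$$E\|h(\mathbf Y)\|^2\le4^4E\|h(\tilde{\mathbf Y})\|^2,\qquad E\|h(\tilde{\mathbf Y}\Pi)\|^2\le5^4E\|h(\mathbf Y)\|^2 .$$

Moreover, $h(\tilde{\mathbf Y})-h(\tilde{\mathbf Y}\Pi)=\mathrm{off}(ww^T)/n$, where $w=\tilde{\mathbf Y}\mathbf 1$. Each $w_i$ has fourth moment at most three. The mean square norm of this difference is therefore at most $E\|w\|^4/n^2\le3\gamma^2$, and by (2) this is at most $6E\|h(\mathbf Y)\|^2$. So it suffices to prove (4) with $h(\tilde{\mathbf Y})$ in place of $\mathbf R-\mathrm I$.

*Step 2: Lower bound.* Condition on $\mathbf Y$. For the index $i$ attaining the first maximum in (3), $E_\varepsilon\|h(\tilde{\mathbf Y})e_i\|^2=\rho^2$.

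Let $t$ attain the second maximum. Jensen's inequality over the signs outside column $t$ gives $E_\varepsilon\|h(\tilde{\mathbf Y})\|^2\ge\|Z_t\|^2$, where the right side does not depend on the signs. The matrix $Z_t$ has trace zero and at most one positive eigenvalue. Hence $\|Z_t\|^2\ge\|Z_t\|_F^2/2=\zeta^2/2$.

*Step 3: The variance term.* Define

$$Q=\sum_tq_t\tilde x^t(\tilde x^t)^T,\qquad D_t=\mathrm{diag}(x_{1t}^2,\dots,x_{mt}^2).$$

For $i\ne i(t)$, we have $q_t\le2(q_t-y_{it}^2)$. Thus the diagonal entries of $Q$ are at most $2\rho^2$.

Write $\tilde y^t=b\,e+\tilde x^t$, where $e=e_{i(t)}$. Then

$$Z_t=b\big(e(\tilde x^t)^T+\tilde x^te^T\big)+\tilde x^t(\tilde x^t)^T-D_t .$$

The square of a sum of three symmetric matrices is at most three times the sum of their squares. Since $e\perp\tilde x^t$,

$$Z_t^2\preceq3\big(b^2\|x^t\|^2ee^T+D_t^2+q_t\tilde x^t(\tilde x^t)^T\big).$$

The first two terms in parentheses form a diagonal matrix whose $i$th entry is at most $y_{it}^2(q_t-y_{it}^2)$. Summing over $t$,

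$$V^2\le3(\rho^2+\|Q\|).\tag{11}$$

Similarly, (5) gives $(Z_t')^2\preceq2\zeta^2q_t\big(\tilde x^t(\tilde x^t)^T+D_t\big)$, so $(V')^2\le4\zeta^2\|Q\|$. Since $\mathrm{off}(Q)=\sum_tZ_t'$, Lemma 3 yields

$$\|Q\|\le2\rho^2+6\zeta\|Q\|^{1/2}+(2\Phi')^{1/(2k)} .$$

Hence $\|Q\|\le4\rho^2+36\zeta^2+2(2\Phi')^{1/(2k)}$. Combining this with (11) and Lemma 3,

$$\|h(\tilde{\mathbf Y})\|^2\le C\big(\rho^2+\zeta^2+\Phi^{1/k}+(\Phi')^{1/(2k)}\big).\tag{12}$$

*Step 4: Upper bound.* Let $m\ge m_0$ and $k=\lceil\log m\rceil\ge2$. For $x\ge0$, $a>0$, and $l\ge1$, we have $x^{1/l}\le a+a^{1-l}x$. Take $a=C_0^2\theta^2$, with $l=k$ for $\Phi$ and $l=2k$ for $\Phi'$. Lemma 4 gives

$$E\Phi^{1/k}+E(\Phi')^{1/(2k)}\le2C_0^2E\theta^2+2\gamma\le C(\gamma+E\zeta^2).$$

Since $E\rho^2\ge(m-1)/n\ge\gamma/2$, the upper bound follows from (12).

If $m<m_0$, then $E\|h(\tilde{\mathbf Y})\|^2\le E\|h(\tilde{\mathbf Y})\|_F^2\le m_0E\rho^2$. ∎
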